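# A Short Proof of the Engineered Empirical Bernstein Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the *empirical Bernstein bound* (EBB) of Burgess, Chapman and Scott, with no loss in any constant. One elementary lemma, whose only analytic input is $e^\xi\ge 1+\xi$, controls both the sample mean and the mean of squares. The EBB then follows by excluding two events, without any concentration inequality for the sample variance. The proof also dispenses with the invertibility and monotonicity assumptions of the original, some of which had been checked only numerically.

**Keywords:** Empirical Bernstein bound · Bennett's inequality · Chernoff bounds · Size biasing

## 1 Introduction

Bandit algorithms, stopping rules and other sampling procedures need to know how far an observed average may lie from its expectation. An EBB answers this question using the range of the data and the sample variance. Burgess, Chapman and Scott ([3], BCS below) obtained an EBB by combining Chernoff bounds without relaxing their exponents. Their main result is their Theorem 7, applied to two explicit functions $H_1^n$ and $H_3^n$.

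We prove this result by a shorter route, based on two observations. First, the Chernoff bounds involved are all instances of one statement about a nonnegative variable $U$ with $\mathbb E U^2\le\mathbb E U$, and that statement follows by differentiating a Laplace transform once. Second, the sample variance matters only when the sample mean exceeds the true mean. In that case, one upper bound on the excess controls both the estimation error and the effect of centring at the sample mean.

Section 2 discusses earlier work and Section 3 states the lemma. Section 4 proves the EBB, Section 5 compares the two derivations, and Section 6 concludes. The lemmas are proved in the appendix. No cited result is used in any proof.

## 2 Related Work

The known-variance inequality behind the EBB is due to Bennett [2] and Hoeffding [4, Theorem 3]. Its usual proof fits a parabola above the exponential function [3, 10]. Our Lemma 1 is a normalised form of this classical inequality, and its statement is not new. We prove it by bounding the derivative of the Laplace transform through convexity under a size-biased law, a device taken from Janson's proof of his lower-tail inequality [5].

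Maurer and Pontil [7] derived an EBB from a union bound over a mean inequality and a sample-variance inequality, and BCS follow this plan. The argument closest to ours is that of Audibert, Munos and Szepesvári [1, Theorem 1]. They treat the mean and the centred squares separately, and let the bound on the mean also control the centring error. We use a one-sided form of their idea, and show that it gives the exact BCS bound for every division of the error probability.

Later work obtains asymptotically sharp EBBs from supermartingales, for the mean [11] and for the variance [6], and studies Gaffke's interval [8]. These intervals have different radii, and we know of no derivation of the BCS bound from them.

## 3 Preliminaries

Let $X_1,\dots,X_n$, with $n\ge2$, be independent copies of a variable $X$ with mean $\mu$ and variance $\sigma^2$, where $a\le X-\mu\le b$. Our conclusions are invariant under translation, so we take $\mu=0$. If $\sigma^2=0$, every nonnegative radius is valid. We therefore assume $\sigma^2>0$, which forces $a<0<b$.

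Put $d=\max(b,-a)$. Since $\mathbb E[(b-X)(X-a)]\ge0$, the variance lies in $V=(0,-ab]\subseteq(0,d^2]$. Write
$$\hat\mu=\frac1n\sum_i X_i,\qquad \hat\sigma_0^2=\frac1n\sum_i X_i^2,\qquad \hat\sigma^2=\frac1{n-1}\sum_i(X_i-\hat\mu)^2 .$$
Expanding the last square gives
$$\tfrac{n-1}{n}\,\hat\sigma^2=\hat\sigma_0^2-\hat\mu^2. \tag{1}$$

For $0<p\le1$ and $0\le q\le p$, define
$$K(p,q)=\left[\Big(\frac pq\Big)^{q}\Big(\frac{1-p}{1-q}\Big)^{1-q}\right]^n,$$
where a factor with exponent zero is read as $1$. For $q<0$, put $K(p,q)=0$. The following is the only concentration inequality we need (proof in Appendix A.1).

**Lemma 1 (Lower Tail Bound).** *Let $U\ge0$ be bounded, with $\mathbb EU^2\le\mathbb EU=p$ and $p>0$. Then $p\le1$, and the average $\bar U$ of $n$ independent copies of $U$ satisfies*
$$\mathbb P(\bar U\le q)\le K(p,q)\qquad\text{for all } q\le p.$$

## 4 Derivation and numerical implementation

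We first express the BCS functions through $K$. We then prove the EBB as Theorem 3, and recover its original wording as Corollary 4.

### 4.1 Derivation

For $v\in V$, $c>0$ and $t,u\ge0$, let
$$h_c(v,t)=K\!\left(\frac{c^2}{c^2+v},\frac{c(c-t)}{c^2+v}\right),\qquad g(v,u)=K\!\left(\frac v{d^2},\frac{v-u}{d^2}\right).$$
Two substitutions into Lemma 1 give the next bounds (proof in Appendix A.1).

**Lemma 2 (Mean and Squares).** *For all $t,u\ge0$,*
$$\mathbb P(\hat\mu\ge t)\le h_b(\sigma^2,t),\qquad \mathbb P(\hat\sigma_0^2\le\sigma^2-u)\le g(\sigma^2,u).$$

For $w\ge0$, define
$$f(v,w)=\inf\Big\{h_b(v,r)+h_{-a}(v,r)+g(v,u)\ :\ r,u\ge0,\ \ r^2+u=\tfrac{(n-1)w+v}{n}\Big\}. \tag{2}$$

These are the functions of BCS. Indeed, with $\nu=v/c^2$ and $\tau=t/c\le1$,
$$h_c(v,t)=\left[\Big(\frac{\nu}{\nu+\tau}\Big)^{\nu+\tau}(1-\tau)^{\tau-1}\right]^{n/(1+\nu)}=H_1^n(\nu,\tau).$$
Likewise $g(v,u)=H_2^n(v/d^2,u/d^2)$ and $f(v,w)=H_3^n(a,b,w,v)$, their parameter $\phi$ being $r^2/(r^2+u)$. Where the formulas for $H_1^n$ and $H_2^n$ are undefined ($t>c$ or $u>v$), we have assigned the value zero. Any other nonnegative extension, or any restriction on $\phi$, can only increase the functions, so the theorem below covers those conventions too.

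**Theorem 3 (Engineered EBB).** *Fix $0\le x\le y$. Let $t,w:V\to[0,\infty)$ be any functions such that*
$$h_b(v,t(v))\le x\quad\text{and}\quad f(v,w(v))\le y-x\qquad\text{for all }v\in V. \tag{3}$$
*With the convention $\sup\emptyset=0$, put*
$$B(s)=\sup\{t(v): v\in V,\ v-w(v)\le s\}. \tag{4}$$
*Then*
$$\mathbb P\big(\hat\mu-\mu>B(\hat\sigma^2)\big)\le y.$$

*Proof.* The function $B$ is nonnegative and nondecreasing, hence measurable. Write $t=t(\sigma^2)$ and $w=w(\sigma^2)$, and fix $r,u\ge0$ with $r^2+u=((n-1)w+\sigma^2)/n$. We claim that $\hat\mu\le B(\hat\sigma^2)$ whenever
$$\hat\mu\le\min(t,r)\qquad\text{and}\qquad\hat\sigma_0^2\ge\sigma^2-u .$$
This is clear if $\hat\mu\le0$. Otherwise $\hat\mu^2\le r^2$, and (1) gives
$$\tfrac{n-1}n\,\hat\sigma^2\ \ge\ \sigma^2-u-r^2\ =\ \tfrac{n-1}n\,(\sigma^2-w).$$
So $v=\sigma^2$ is eligible in (4) at $s=\hat\sigma^2$, and $B(\hat\sigma^2)\ge t\ge\hat\mu$, as claimed. Lemma 2 now yields
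$$\mathbb P\big(\hat\mu>B(\hat\sigma^2)\big)\le h_b\big(\sigma^2,\min(t,r)\big)+g(\sigma^2,u). \tag{5}$$
Since $\min(t,r)$ is either $t$ or $r$, the right side is at most $x+h_b(\sigma^2,r)+g(\sigma^2,u)$. The infimum of this over $(r,u)$ is at most $x+f(\sigma^2,w)\le y$. ∎

BCS state their theorem through inverse functions, writing $F^{-(i)}$ for the inverse of $F$ in its $i$th argument. Case (i) below is their EBB. Case (ii) is their statement for unspecified tail bounds. It is just the union bound of [7], and we include it for completeness.

**Corollary 4 (Inverse Form; Theorem 7 of BCS).** *Let $(H,F)$ be either*

*(i) the pair $(h_b,f)$, or*

*(ii) any pair of tail bounds $\mathbb P(\hat\mu-\mu>t)\le H(\sigma^2,t)$ and $\mathbb P(\sigma^2-\hat\sigma^2>w)\le F(\sigma^2,w)$.*

*Set $z(v,\delta)=v-F^{-(2)}(v,\delta)$. Suppose that $F^{-(2)}$, $H^{-(2)}$ and $z^{-(1)}$ exist, and that the last two are nondecreasing in their first argument. Then, for $0\le x\le y$,*
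$$\mathbb P\Big(\hat\mu-\mu>H^{-(2)}\big(z^{-(1)}(\hat\sigma^2,y-x),\,x\big)\Big)\le y.$$

*Proof.* Take $t(v)=H^{-(2)}(v,x)$ and $w(v)=F^{-(2)}(v,y-x)$. The largest $v$ with $v-w(v)\le s$ is $z^{-(1)}(s,y-x)$, and $t$ is nondecreasing. The displayed radius is therefore $B(\hat\sigma^2)$, and case (i) is Theorem 3. In case (ii), definition (4) shows that $\hat\mu-\mu>B(\hat\sigma^2)$ forces $\hat\mu-\mu>t(\sigma^2)$ or $\sigma^2-\hat\sigma^2>w(\sigma^2)$. These events have probabilities at most $x$ and $y-x$. ∎

### 4.2 Numerical Implementation

BCS check the assumptions on $f^{-(2)}$ and $z^{-(1)}$ by inspecting computed values. Theorem 3 makes this check unnecessary: the radius (4) is always valid, and with the choices in Corollary 4 it equals theirs whenever their assumptions hold. Functions satisfying (3) always exist, since $h_b(v,t)$ and $f(v,w)$ vanish for large $t$ and $w$. Nor is exact minimisation needed in (2), since one suitable pair $(r,u)$ certifies the second inequality in (3).

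If only the width $D=b-a$ is known, take the supremum of (4) over $b\in(0,D)$ with $a=b-D$. The true pair is among these, so the bound is preserved. As in Theorem 7 of BCS, the number $x$ is fixed before the sample is seen.

## 5 Comparison to the existing proof

We compare the derivations in their steps, their conclusions and their use of outside results. First, the table lists the work removed.

| Step | BCS | This paper |
|---|---|---|
| Tail of the mean | Parabola from a $3\times3$ system, optimised over its tangent point | Lemma 1, from $e^\xi\ge1+\xi$ |
| Tail of the squares | A second majorant and a second Chernoff optimisation | Lemma 1 again |
| Tail of the sample variance | Two-sided Bennett inequality and a union bound | Not needed |
| Exceptional events | Four | Two |
| Invertibility and monotonicity | Assumed, and checked partly numerically | Not needed |

Second, the shorter proof gives more. For a given pair $(r,u)$, the BCS argument bounds the failure probability by
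$$x+h_b(\sigma^2,r)+h_{-a}(\sigma^2,r)+g(\sigma^2,u),$$
whereas (5) bounds it by
$$\max\{x,\,h_b(\sigma^2,r)\}+g(\sigma^2,u).$$

Third, in their numerical comparisons BCS replace $f$ by $\min(f,f_M)$, where
$$\mathbb P(\sigma^2-\hat\sigma^2>w)\le f_M(\sigma^2,w):=\exp\Big(-\frac{(n-1)w^2}{2\sigma^2D^2}\Big) \tag{6}$$
is an entropy-method bound quoted from [7]. Theorem 3 holds for this variant too, because its proof uses (3) only at $v=\sigma^2$. If $f(\sigma^2,w(\sigma^2))\le y-x$, nothing changes. Otherwise $f_M(\sigma^2,w(\sigma^2))\le y-x$, and the union bound at the end of the proof of Corollary 4 applies, with no need for inverses. Appendix A.2 proves (6) without the entropy method, so this variant is also self-contained.

## 6 Conclusion

The engineered EBB follows from one lower-tail lemma, applied to a linear and a quadratic function of the data, together with the identity (1). The argument keeps the original radius, gives a bound on the failure probability that is at least as small, and involves no numerical verification.

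## A Proofs

### A.1 Proofs of the Lemmas

*Proof (Lower Tail Bound, Lemma 1).* From $p^2\le\mathbb EU^2\le p$ we get $p\le1$. If $p=1$, then $U=1$ almost surely and the claim is immediate. It is also immediate if $q<0$. So assume $0\le q\le p<1$.

For $\lambda\ge0$, boundedness of $U$ and the inequality $e^\xi\ge1+\xi$ give
$$-\frac{d}{d\lambda}\mathbb Ee^{-\lambda U}=e^{-\lambda}\,\mathbb E\big[Ue^{\lambda(1-U)}\big]\ \ge\ e^{-\lambda}\,\mathbb E\big[U+\lambda(U-U^2)\big]\ \ge\ pe^{-\lambda}.$$
Integrating from $0$ yields
$$\mathbb Ee^{-\lambda U}\le1-p+pe^{-\lambda}. \tag{7}$$
By Markov's inequality and independence,
$$\mathbb P(\bar U\le q)\le\big[e^{\lambda q}(1-p+pe^{-\lambda})\big]^n.$$
If $q>0$, choose $e^{-\lambda}=\frac{q(1-p)}{p(1-q)}\le1$. Then $1-p+pe^{-\lambda}=\frac{1-p}{1-q}$, and the bound equals $K(p,q)$. If $q=0$, let $\lambda\to\infty$. ∎

*Proof (Mean and Squares, Lemma 2).* The variable $U=b(b-X)/(b^2+\sigma^2)$ is nonnegative and has $\mathbb EU^2=\mathbb EU=b^2/(b^2+\sigma^2)$. The event $\hat\mu\ge t$ is the event $\bar U\le b(b-t)/(b^2+\sigma^2)$, so Lemma 1 gives the first bound.

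The variable $U=X^2/d^2$ lies in $[0,1]$, so $\mathbb EU^2\le\mathbb EU=\sigma^2/d^2$. Lemma 1 with $q=(\sigma^2-u)/d^2$ gives the second bound. ∎

### A.2 A Proof of the Entropic Bound

This is needed only for the variant in Section 5. The method is Hoeffding's averaging argument for U-statistics [4, Section 5], which is applied to the sample variance in [9], among other places.

*Proof (Inequality (6)).* Let $m=\lfloor n/2\rfloor$, $p=2\sigma^2/D^2$ and $T=2\hat\sigma^2/D^2$. Then $T$ is the average of $(X_i-X_j)^2/D^2$ over pairs $i\ne j$. Hence it is also the average, over all permutations $\pi$ of $\{1,\dots,n\}$, of
$$T_\pi=\frac1m\sum_{j=1}^m\frac{(X_{\pi(2j-1)}-X_{\pi(2j)})^2}{D^2}.$$
Each $T_\pi$ averages $m$ independent variables in $[0,1]$ with mean $p$. For $\lambda\ge0$, convexity, (7) and $e^{-\lambda}\le1-\lambda+\lambda^2/2$ give
$$\mathbb Ee^{-\lambda mT}\le(1-p+pe^{-\lambda})^m\le e^{mp(-\lambda+\lambda^2/2)}.$$
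Markov's inequality with $\lambda=\varepsilon/p$ yields $\mathbb P(T\le p-\varepsilon)\le e^{-m\varepsilon^2/(2p)}$ for $\varepsilon\ge0$. Take $\varepsilon=2w/D^2$ and use $m\ge(n-1)/2$. ∎

## References

1. Audibert, J.Y., Munos, R., Szepesvári, C.: Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. Theoretical Computer Science **410**(19), 1876–1902 (2009)
2. Bennett, G.: Probability inequalities for the sum of independent random variables. Journal of the American Statistical Association **57**(297), 33–45 (1962)
3. Burgess, M.A., Chapman, A.C., Scott, P.: An engineered empirical Bernstein bound. In: Proc. ECML PKDD (2019)
4. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58**(301), 13–30 (1963)
5. Janson, S.: Poisson approximation for large deviations. Random Structures & Algorithms **1**(2), 221–229 (1990)
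6. Martinez-Taboada, D., Ramdas, A.: Sharp empirical Bernstein inequalities for the variance of bounded random variables. In: Proc. ICML (2026). arXiv:2505.01987
7. Maurer, A., Pontil, M.: Empirical Bernstein bounds and sample variance penalization. In: Proc. COLT (2009). arXiv:0907.3740
8. Ming, J., Ramdas, A., Shen, Y., Wang, R., Waudby-Smith, I.: A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661 (2026)
9. Nguyen, H.D.: Concentration-based confidence intervals for U-statistics. arXiv:1903.01679 (2019)
10. Raginsky, M., Sason, I.: Concentration of Measure Inequalities in Information Theory, Communications and Coding, 2nd edn., Appendix 2.A. arXiv:1212.4663
11. Waudby-Smith, I., Ramdas, A.: Estimating means of bounded random variables by betting. Journal of the Royal Statistical Society, Series B **86**(1), 1–27 (2024)
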